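# The Value of Feedback in Learning Linear Systems from High-dimensional Observations: Optimal Sample Complexity for Every Number of Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a stable linear time-invariant (LTI) system with $r$ latent states, $m$ inputs and $n$ noisy observation channels. Zhang, Talebi and Li showed that independent random inputs require order $n/\epsilon^2$ samples. We show that feedback removes this barrier at the same input power, and we determine by how much. For every $K$, we find the minimax sample complexity of experiments that choose their inputs in $K$ successive batches. The upper and lower bounds agree up to constants in all of $n,m,r,\epsilon$ and $K$. For fixed $r,\epsilon$ and $m\asymp\sqrt n$, the complexity is $n$ in open loop, $n^{2/3}$ with two batches, $n^{K/(2K-1)}$ with a fixed number $K$ of batches, and $\sqrt{n\log n}$ under unrestricted feedback. The whole system is learned, including its $n\times r$ observer, from one trajectory with unknown non-isotropic noise. The algorithm is a power iteration that runs through the system itself. The lower bound limits how fast any policy can learn to steer energy into the latent state.

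## 1. Introduction

Experiments on neural populations can now stimulate and record many cells at once, while the activity is often well described by a few latent variables (Wagenmaker et al., 2024). A basic model is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t, \tag{1}$$

with $x_t\in\mathbb R^r$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^n$. Zhang, Talebi and Li (2024) learn this model by estimating the column space of $C$ and projecting the data onto it. Their error is of order $\sqrt{n/T}$, up to logarithms, for isotropic observation noise and $T\gtrsim n^2r^3$ samples. They ask whether a better algorithm can avoid the linear cost in $n$, and prove that no estimator can when the inputs are independent, centered and of bounded covariance.

An experimenter can also redesign the inputs. White noise puts at most a fraction $r/m$ of its power into the row space of $B$, and the rest is wasted. Aiming at that space would strengthen the signal, but the space must be found through sensors that have not yet been learned. This leads to the question:

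*What is the sample complexity over all experiments of a given power, and how much feedback is needed to reach it?*

**Contributions.** We prove that, with the power of standard white noise and $K$ batches of inputs, the minimax sample complexity is of order

$$\boxed{\ \mathcal T_K=\frac{m}{\epsilon^2}+\frac{nr}{m\epsilon^2}+\min_{1\le j\le K}\sqrt{nrj}\,\Big(\frac{n}{r\epsilon^4}\Big)^{\frac1{4j-2}}\ } \tag{2}$$

(Corollary 3.2 and Theorem 4.1). The first two terms are the cost of estimation once the inputs are well aimed. The third is the cost of learning to aim them. The extreme cases are

$$\mathcal T_1\asymp\frac n{\epsilon^2},\qquad \mathcal T_\infty\asymp\frac{m+nr/m}{\epsilon^2}+\sqrt{nr\log(n/r)}.$$

Feedback therefore gives an unbounded gain whenever $r\ll m\ll n$. For fixed $r,\epsilon$ and $m\asymp\sqrt n$, formula (2) reads:

| Batches | 1 | 2 | 3 | fixed $K$ | unrestricted |
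|---|---|---|---|---|---|
| Samples | $n$ | $n^{2/3}$ | $n^{3/5}$ | $n^{K/(2K-1)}$ | $\sqrt{n\log n}$ |

In this regime every two-stage design is polynomially suboptimal. Order $\log n$ batches are necessary and sufficient for the best rate. Theorem 5.1 gives the corresponding tradeoff when only $(A,B)$ is wanted.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_X^2=v^\top Xv$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\psi,\rho$ from Assumption 2.1. They never hide logarithms, and in the lower bounds the constants are absolute. Throughout,

$$c_0r\le m\le n,\qquad 0<\epsilon\le\epsilon_0,$$

where the integer $c_0\ge 80$ is a large absolute constant and $\epsilon_0$ is a small one.

### 1.1. Other Related Works

**Identification and input design.** Finite-sample guarantees for partially observed systems under random inputs include Oymak and Ozay (2019) and Lee (2022). Active excitation of linear systems is studied by Wagenmaker and Jamieson (2020), Chatzikiriakos et al. (2025), and Ito and Proutiere (2026). Closest to us, Wagenmaker et al. (2024) show that a good design for a low-rank response divides its energy between all input directions and the true row space. This is the origin of the first two terms of (2). Their error bound is stated in terms of the design played, and their algorithm plugs in an estimate of the row space. We determine the cost of finding that space.

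**Power iterations.** Our analysis builds on the noisy power method (Hardt and Price, 2014). Wahlberg et al. (2010) run power iterations on a single-input, single-output plant, using time reversal to apply the transpose. We cannot apply the transpose, so we substitute a fixed and very noisy estimate of it. This resembles feedback alignment (Lillicrap et al., 2016). The fact that the short side of a rectangular spiked matrix is easier to estimate than the long side appears in Cai and Zhang (2018).

**Lower bounds under adaptivity.** Arias-Castro et al. (2013) show that adaptivity helps little in minimax sparse estimation. Lattimore and Hao (2021) and Rajaraman et al. (2024) study the cost of finding a hidden direction from scalar responses. Kacham and Woodruff (2023) bound the number of rounds needed for matrix recovery from general linear measurements. We take the idea of tracking a determinant from Simchowitz et al. (2018), who query a fixed spiked Wigner matrix. We know of no earlier result that gives (2) for $K\ge2$, even when $A=0$.

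## 2. Preliminaries and The Problem Setup

In (1), let $x_0=0$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are all independent. The learner knows the dimensions and two constants $\psi\ge2$ and $\rho\in(0,1)$. All five matrices $A,B,C,\Sigma_w,\Sigma_\eta$ are unknown.

**Assumption 2.1.** We have $\|A^i\|\le\psi\rho^i$ for all $i\ge0$. The norms of $B,C,\Sigma_w,\Sigma_\eta$ are at most $\psi$, and

$$\sum_{i\ge0}A^iB(A^iB)^\top\succeq\psi^{-2}I,\qquad \sum_{i\ge0}(CA^i)^\top CA^i\succeq\psi^{-2}I.$$

**Definition 2.2 ($K$-batch experiment).** An experiment of length $T$ has times $0=t_0\le t_1\le\dots\le t_K=T$. At time $t_{k-1}$ the learner chooses $t_k$ and the inputs $u_t$ for $t_{k-1}\le t<t_k$. It may use $y_0,\dots,y_{t_{k-1}}$ and private randomness. For every observation sequence, the inputs must satisfy

$$\sum_{t<T}\|u_t\|^2\le mT.$$

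The budget $mT$ is the mean energy of $\mathcal N(0,I_m)$ inputs. The case $K=1$ is open loop. The case $K=\infty$ places no limit on the number of batches and allows every causal policy.

**Identification problem.** From the inputs and $y_0,\dots,y_T$, output a model $(\hat A,\hat B,\hat C)$ of order $r$ with

$$\sum_{i\ge0}\|\hat C\hat A^i\hat B-CA^iB\|\le\epsilon. \tag{3}$$

Let $T_K$ be the least $T$ for which some $K$-batch experiment and estimator achieve (3) with probability at least $3/4$ on every system satisfying Assumption 2.1. We prove that $T_K\asymp\mathcal T_K$.

## 3. SYSID with Input Focusing

Let $d$ be the least positive integer with $2\psi^6\rho^{2d-2}\le1-\rho^2$, and put

$$O=\begin{bmatrix}C\\ \vdots\\ CA^{d-1}\end{bmatrix},\qquad R=\begin{bmatrix}B&AB&\cdots&A^{d-1}B\end{bmatrix}.$$

For a matrix with $d$ blocks of $m$ columns, the superscript $-$ deletes the last block and $+$ deletes the first. Thus $R^+=AR^-$. By Assumption 2.1, $\|A^{2d}\|\le1/2$, and all $r$ singular values of $O$, $R$ and $R^-$ are $\asymp1$. Let $\Phi_R\in\mathbb R^{dm\times r}$ be an orthonormal basis of the row space of $R$.

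### 3.1. The Proposed Algorithm

A *slot* consists of $2d$ time steps. To *play* $v=(v_0;\dots;v_{d-1})\in\mathbb R^{dm}$ in a slot, apply $v_{d-1},\dots,v_0$ followed by $d$ zeros. The *reading* of the slot stacks its last $d$ observations. Without noise and from rest, it equals $ORv$.

For each $N$, fix signs $\xi_1,\dots,\xi_N$ such that

$$\sum_{l\ge1}2^{-l}\Big|\frac1N\sum_{l<i\le N}\xi_i\xi_{i-l}\Big|\le\frac2{\sqrt N}. \tag{4}$$

For random signs the left side has mean at most $N^{-1/2}$, so at least half of all sequences qualify. The following subroutine estimates $ORU$ for a matrix $U$ with orthonormal columns.

> **Algorithm 1: Probe$(U,N)$**
>
> For each column $v$ of $U$:
> 1. Apply zero input for $N$ slots.
> 2. Play $\xi_1\sqrt m\,v,\dots,\xi_N\sqrt m\,v$ in the next $N$ slots.
> 3. Record $\frac1{N\sqrt m}\sum_i\xi_i\cdot(\text{reading } i)$.
>
> Return the matrix of recorded columns.

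> **Algorithm 2: Focus-SYSID** (length $T$, width $s$, batches $j$)
>
> 1. Set $N_0=\lfloor T/(16d^2m)\rfloor$ and $N=\lfloor T/(16dsj)\rfloor$. Set $N_k=N$ for $1\le k<j$, and $N_j=jN$.
> 2. Take a pilot measurement $M\gets\mathrm{Probe}(I_{dm},N_0)$.
> 3. Let $U_1$ be an orthonormal basis of a uniformly random $s$-dimensional subspace of $\mathbb R^{dm}$.
> 4. For $k=1,\dots,j$: set $F_k\gets\mathrm{Probe}(U_k,N_k)$, and let $U_{k+1}$ have $s$ orthonormal columns whose span contains the columns of $M^\top F_k$.
> 5. Take a fresh measurement $M'\gets\mathrm{Probe}(I_{dm},N_0)$.
> 6. Let $\hat\Phi$ hold the top $r$ left singular vectors of $F_j$, and set $\hat R=\hat\Phi^\top M'$.
> 7. Output $\hat A=\hat R^+(\hat R^-)^\dagger$, the first $m$ columns $\hat B$ of $\hat R$, and the first $n$ rows $\hat C$ of $\hat\Phi$.

The algorithm uses at most $T$ steps and keeps $\|u_t\|^2\le m$. A new batch starts only with each of $F_2,\dots,F_j$, so there are $j$ batches. Lines 6–7 follow the projection idea of Zhang, Talebi and Li and the Ho–Kalman realization step.

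### 3.2. Sample Complexity of the Algorithm

**Theorem 3.1.** There are constants $\kappa_1,\kappa_2$, depending only on $\psi,\rho$, with the following property. Suppose that Assumption 2.1 holds and

$$16r\le s\le m,\qquad 1\le j\le J:=\lceil\log_2(2m/s)\rceil,\qquad T\ge\kappa_1\big(m+\sqrt{nsj}\big). \tag{5}$$

Define

$$\mathcal E^2=\frac mT+\frac{ns}{mT}+\frac nT\Big(\frac{\kappa_2nsj}{T^2}\Big)^{j-1}.$$

If $\mathcal E\le1/\kappa_1$, then with probability at least $1-3e^{-s/32}$ there is a matrix $S$ with $\|S\|,\|S^{-1}\|\lesssim1$ and

$$\max\big\{\|S^{-1}AS-\hat A\|,\ \|S^{-1}B-\hat B\|,\ \|CS-\hat C\|\big\}\lesssim\mathcal E.$$

**Corollary 3.2.** For every $K\in\{1,2,\dots,\infty\}$, we have $T_K\lesssim\mathcal T_K$.

### 3.3. Proof Ideas of Theorem 3.1

When $T\ll n$, the pilot $M$ is a poor estimate of $OR$: its error can be of order $\sqrt{n/T}\gg1$. We use it only through the product $M^\top F_k$. The large parts of the two noise matrices are independent, and their product has norm only $\nu\asymp\sqrt{nsj}/T$.

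This product is also spread over all input directions. Its component in the row space of $R$ is smaller by a factor of about $\sqrt{s/m}$. Hence the overlap

$$\gamma_k=\sigma_r(\Phi_R^\top U_k)$$

starts near $\sqrt{s/m}$ and grows by a factor of order $1/\nu$ per batch, until it is of order one. The last probe then finds the column space of $O$ with squared error of order $ns/(mT\gamma_j^2)$. Appendix A gives the proof.

## 4. Lower Bounds

**Theorem 4.1.** Suppose that a $K$-batch experiment of length $T$ and an estimator achieve $\|\hat C\hat B-CB\|\le\epsilon$ with probability at least $3/4$ whenever $A=0$, $\Sigma_w=0$, $\Sigma_\eta=I$ and all $r$ singular values of $B$ and $C$ lie in $[1/2,2]$. Then $T\gtrsim\mathcal T_K$. In particular, $T_K\asymp\mathcal T_K$.

We prove this under the prior

$$A=0,\quad \Sigma_w=0,\quad \Sigma_\eta=I,\quad B_{ab}\sim\mathcal N(0,1/m),\quad C_{ab}\sim\mathcal N(0,1/n), \tag{6}$$

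with independent entries. The central object is the excitation of the latent state, $G=\sum_{t=1}^Tx_tx_t^\top$. Learning $C$ requires $\lambda_r(G)\gtrsim n/\epsilon^2$. The next result limits how large any policy can make $G$.

**Proposition 4.2.** Let $K<\infty$, $\theta=T/\sqrt{nr}$ and $L=\log(em/r)$. Under (6), every $K$-batch experiment satisfies, with probability at least $0.9$,

$$\lambda_{\lceil r/2\rceil}(G)\lesssim T\Big(1+\frac a{K-1}\Big)^{K-1},\qquad a=\kappa_3\big(1+\theta\sqrt L+\theta^2\big).$$

Here $\kappa_3$ is absolute, and the last factor is $1$ when $K=1$.

Revealing $C$ to the learner would lose the dependence on $n$, so the proof must keep both factors unknown. We integrate by parts in the joint posterior, first in $B$ and then in $C$. What remains is a centered quadratic function of the noise, which is a martingale under every policy. Appendix B gives the details.

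**Remark 4.3 (Energy).** The lower bound uses $T$ only through the budget $mT$. Thus $m\mathcal T_K$ is the order of the least input energy, however long the experiment lasts. The gain from feedback is a gain at equal input energy. It comes from driving the latent state harder, which Step 1 of Appendix B.3 shows to be unavoidable.

## 5. Latent SYSID

Suppose that only the latent dynamics are wanted. The goal is then a pair $(\hat A,\hat B)$ with

$$\|A-S\hat AS^{-1}\|\le\epsilon,\qquad\|B-S\hat B\|\le\epsilon$$

for some invertible $S$. Define $T_K^{\rm lat}$ like $T_K$, with this goal in place of (3).

**Theorem 5.1.** For every $K\in\{1,2,\dots,\infty\}$,

$$T_K^{\rm lat}\asymp\frac m{\epsilon^2}+\frac{\sqrt{nr}}\epsilon+\min_{1\le j\le K}\sqrt{nrj}\,\Big(\frac m{r\epsilon^2}\Big)^{\frac1{2j}}.$$

The rate is attained by Algorithm 2, with the rows of $\hat R$ replaced by the top $r$ left singular vectors of $M^\top F_j$.

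The open-loop baseline $m/\epsilon^2+\sqrt{nm}/\epsilon$ is the dynamic counterpart of the rate of Cai and Zhang (2018). Unrestricted feedback replaces $\sqrt{nm}/\epsilon$ by $\sqrt{nr}/\epsilon+\sqrt{nr\log(m/r)}$. The proof is in Appendix C.

## 6. Conclusions and Future Directions

When a system has many more inputs than latent states, the linear cost in the number of sensors is a property of open-loop experiments. Formula (2) gives the value of each additional batch, up to constants. Our results concern stable, well-conditioned systems under an energy budget. It remains open to treat amplitude limits on individual actuators or on the state, and to find the optimal constants for a given transfer function.

## A. Upper Bounds for Focus-SYSID: Proof of Theorem 3.1

We use three standard facts. For the Gaussian tools, see Vershynin (2010).

- **(F1)** Let $E$ be a centered Gaussian matrix with $\mathrm{Cov}(\mathrm{vec}\,E)\preceq\sigma^2I$. Let $X,Y$ be fixed, with ranks at most $a,b$. By a net argument, $\|XEY\|\lesssim\sigma\|X\|\|Y\|\sqrt{a+b+z}$ with probability at least $1-e^{-z}$.
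- **(F2)** For a standard Gaussian $a\times b$ matrix with $a\le b$, each of the bounds $\sigma_a\ge\sqrt b-\sqrt a-t$ and $\sigma_1\le\sqrt b+\sqrt a+t$ holds with probability at least $1-e^{-t^2/2}$.
- **(F3)** If $\operatorname{rank}X\le r$ and $\hat\Phi$ holds the top $r$ left singular vectors of $X+H$, then $\|(I-\hat\Phi\hat\Phi^\top)X\|\le\sigma_{r+1}(X+H)+\|H\|\le2\|H\|$.

### A.1. The Output of Probe

Let $P$ project onto the column space of $I_d\otimes C$, and put $P^\perp=I-P$. Then $PO=O$ and $\operatorname{rank}P\le dr$.

**Lemma A.1.** Each call $\mathrm{Probe}(U,N)$ in Algorithm 2 returns

$$O(DRU+\Delta)+E,\qquad\|D-I\|\le2N^{-1/2},\qquad\|\Delta\|\lesssim2^{-N}.$$

The matrix $E$ is a fixed linear function of the noises, and $\|\mathrm{Cov}(\mathrm{vec}\,E)\|\lesssim1/(mN)$. The matrix $P^\perp E$ depends only on the observation noise during that call.

*Proof.* The output of (1) is the noise-free response to the realized inputs plus the zero-input response to the noises. We treat these separately.

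Put $\bar A=A^{2d}$. From one mid-slot to the next, the noise-free state is updated by $x\mapsto\bar Ax+Rv$, where $v$ is the vector played. Its norm at mid-slots is therefore at most $2\|R\|\sqrt m$. The noise-free result of the call is

$$O\Big(DRU+\sum_{l\ge1}D^{(l)}RU\mathsf Z^l+\Delta'\Big),$$

where $\mathsf Z$ shifts columns to the right, $\Delta'$ comes from the state before the call, and

$$D=\frac1N\sum_{i'\le i}\xi_i\xi_{i'}\bar A^{i-i'},\qquad D^{(l)}=\frac1N\sum_{i,i'}\xi_i\xi_{i'}\bar A^{2Nl+i-i'}.$$

Since $\|\bar A\|\le1/2$, condition (4) gives $\|D-I\|\le2N^{-1/2}$. Summing a geometric series gives $\|D^{(l)}\|\le2^{-Nl}$. Column $i$ of $\Delta'$ has norm $\lesssim2^{-Ni}$. This proves the bound on $\Delta$.

By stability, the stacked zero-input observations have a covariance of norm $\lesssim1$. The schedule and the signs are deterministic. Hence the entries of $E$ are inner products of these observations with fixed orthogonal vectors of squared norm $1/(mN)$. Finally, process noise enters each observation through $C$, so $P^\perp$ removes it. ∎

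### A.2. Growth of the Overlap

Assume (5), with $\kappa_1$ large. Then $N_0\asymp T/m$ and $N\asymp T/(sj)$. Since $J^2\lesssim m/s$, we have $N\gtrsim\kappa_1J$, and therefore

$$2^{-N_k}\le N_k^{-1/2}\sqrt{s/m}\qquad(1\le k\le j). \tag{7}$$

Define

$$\beta_k^2=\frac{s+k}m\le2,\qquad\nu_k^2=\frac n{mN_0N_k},\qquad\nu^2=\frac n{mN_0N}\asymp\frac{nsj}{T^2}.$$

Increasing $\kappa_1$ makes $1/N_0$, $1/N$ and $\nu$ as small as we wish.

Give the terms of Lemma A.1 the index $0$ for $M$ and the index $k$ for $F_k$. Let $E'$ be the noise in $M'$. By (F1) with $z=s$,

$$\|PE_0\|,\quad\|PE'\|,\quad\|\hat\Phi^\top P^\perp E'\|\ \lesssim\ N_0^{-1/2}. \tag{8}$$

The last bound uses the independence of $\hat\Phi$ and $P^\perp E'$. By (F1) with $z=s+k$, for all $1\le k\le j$,

$$\begin{aligned}\|E_k\|&\lesssim\sqrt{n/(mN_k)},&\|PE_k\|&\lesssim\beta_kN_k^{-1/2},\\ \|E_0^\top P^\perp E_k\|&\lesssim\nu_k,&\|\Phi_R^\top E_0^\top P^\perp E_k\|&\lesssim\beta_k\nu_k.\end{aligned} \tag{9}$$

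For the second line, condition on $P^\perp E_k$. It has rank at most $s$ and is independent of $P^\perp E_0$.

Realize $U_1$ as a basis of the columns of a standard Gaussian $dm\times s$ matrix $\Omega$. By (F2) with $t=\sqrt s/4$,

$$\gamma_1\ge\sigma_r(\Phi_R^\top\Omega)/\|\Omega\|\gtrsim\sqrt{s/m}. \tag{10}$$

Together, (8)–(10) fail with probability at most $6e^{-s}+2e^{-s/32}\le3e^{-s/32}$. From now on we assume that they hold.

Put $\Gamma_k=\Phi_R^\top U_k$. Then

$$M^\top F_k=Q_k\Gamma_k+H_k, \tag{11}$$

where

$$Q_k=M^\top OD_kR\Phi_R,\qquad H_k=(PM)^\top(O\Delta_k+PE_k)+E_0^\top P^\perp E_k.$$

Lemma A.1 and (8) give $\|PM-OR\|\lesssim N_0^{-1/2}$. Hence

$$\|Q_k-R^\top X_k\|\lesssim N_0^{-1/2},\qquad X_k=O^\top OD_kR\Phi_R. \tag{12}$$

All singular values of the $r\times r$ matrix $X_k$ are $\asymp1$. So $\|Q_k\|\lesssim1$ and $\sigma_r(\Phi_R^\top Q_k)\gtrsim1$. By (7) and (9),

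$$\|\Phi_R^\top H_k\|\lesssim\beta_k\big(N_k^{-1/2}+\nu_k\big),\qquad\|H_k\|\lesssim\beta_kN_k^{-1/2}+\nu_k. \tag{13}$$

**Lemma A.2.** For a suitable $\kappa_2$, we have $\gamma_j\gtrsim\beta_j$ and

$$\gamma_j^{-2}\lesssim1+\frac ms\Big(\frac{\kappa_2nsj}{T^2}\Big)^{j-1}.$$

*Proof.* We show by induction that

$$\gamma_k\ge g_k:=c\min\big\{1,\ \sqrt{s/m}\,(c/\nu)^{k-1}\big\}.$$

Here $c$ is a small constant, chosen before $\kappa_1$. We take $\kappa_1$ so large that $c/\nu\ge2$, which gives $g_k\ge c\beta_k/2$. The case $k=1$ is (10).

Suppose that $\gamma_k\ge g_k$ and $k<j$. Consider

$$W=M^\top F_k\Gamma_k^\dagger=Q_k+H_k\Gamma_k^\dagger.$$

By (13), for $\kappa_1$ large in terms of $c$,

$$\sigma_r(\Phi_R^\top W)\gtrsim1,\qquad\|W\|\lesssim1+\nu/\gamma_k,$$

with implied constants that do not depend on $c$. The columns of $W$ lie in the span of $U_{k+1}$. Therefore, if $c$ is small enough,

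$$\gamma_{k+1}\ge\frac{\sigma_r(\Phi_R^\top W)}{\|W\|}\ge c\min\{1,\gamma_k/\nu\}\ge g_{k+1}.\qquad∎$$

### A.3. Recovery of the Parameters

*Proof of Theorem 3.1.* The matrix $F_j$ differs from $OD_jRU_j$ by a term of norm $\lesssim\sqrt{n/(mN_j)}$. Also $\sigma_r(D_jRU_j)\gtrsim\gamma_j$ and $N_j\asymp T/s$. By (F3) and Lemma A.2,

$$\|(I-\hat\Phi\hat\Phi^\top)O\|\lesssim\gamma_j^{-1}\sqrt{ns/(mT)}\lesssim\mathcal E.$$

Since $\mathcal E$ is small, $\hat\Phi^\top O$ has singular values $\asymp1$. Let $S$ be its inverse. Then $OS-\hat\Phi=(I-\hat\Phi\hat\Phi^\top)OS$, which gives $\|CS-\hat C\|\lesssim\mathcal E$.

Lemma A.1 and (8) give $\|\hat R-S^{-1}R\|\lesssim N_0^{-1/2}\lesssim\mathcal E$. This bounds the error of $\hat B$ and shows that $\sigma_r(\hat R^-)\gtrsim1$. Since $R^+=AR^-$,

$$\|\hat A-S^{-1}AS\|=\big\|(\hat R^+-S^{-1}AS\hat R^-)(\hat R^-)^\dagger\big\|\lesssim\mathcal E.\qquad∎$$

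*Proof of Corollary 3.2.* Let $j_*$ attain the minimum in (2). Take $s=c_0r$, $j=\min\{j_*,J\}$ and $T=\lceil\kappa\mathcal T_K\rceil$, with $\kappa$ a large constant. Then (5) holds and $1-3e^{-s/32}\ge3/4$.

The first two terms of $\mathcal E^2$ are $\lesssim\epsilon^2/\kappa$. If $j=j_*$, then $T^{2j-1}\ge\kappa^{2j-1}(nrj)^{j-1}n/\epsilon^2$, so the third term is at most $\epsilon^2/\kappa$. If $j=J$, the third term is at most $2^{1-J}n/T\le ns/(mT)$. In both cases $\mathcal E\lesssim\epsilon/\sqrt\kappa$.

Finally, write $S\hat AS^{-1}=A+\Delta$. Expanding the power gives

$$\|(A+\Delta)^i-A^i\|\le\psi\big[(\rho+\psi\|\Delta\|)^i-\rho^i\big].$$

Summing over $i$ shows that the left side of (3) is $\lesssim\mathcal E$, and hence at most $\epsilon$. ∎

## B. Lower Bounds: Proof of Theorem 4.1

We work under the prior (6), so $y_{t+1}=CBu_t+\eta_{t+1}$. There are at most $T$ nonempty batches, so we may assume $K<\infty$. Let $\mathcal G$ be the event that all singular values of $B$ and $C$ lie in $[1/2,2]$. By (F2), $\mathbb P(\mathcal G)\ge0.99$. Define

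$$V_t=\sum_{i<t}u_iu_i^\top,\quad\bar V_t=V_t+TI,\quad\Xi_t=\sum_{i<t}\eta_{i+1}u_i^\top,\quad Z_t=\Xi_t^\top\Xi_t-nV_t.$$

Then $G=BV_TB^\top$ and $\operatorname{tr}V_t\le mT$. Put $\ell=r\log(em/r)$, so that $\max\{r,\log(em)\}\le\ell\le m$.

### B.1. Two Lemmas

**Lemma B.1.** Let $1\le q\le m$ and $\mu=mT/q$. Let $\mathcal B$ be the row space of $B$, and define

$$Y_q=\sup_{t\le T}\ \sup_{b\in\mathcal B\setminus\{0\}}\frac{\|Z_tb\|_{(V_t+\mu I)^{-1}}}{\|b\|_{\bar V_t}}.$$

Then $\mathbb EY_q^2\lesssim n(q+\ell)$.

*Proof.* Condition on $B$, $C$, $y_0$ and the private randomness. Realize $\eta_{i+1}$ as the increment of a Brownian motion $\mathsf W$ on $[i,i+1]$, and hold $u$ constant on that interval. Then $V_t=\int_0^t uu^\top$ and $\Xi_t=\int_0^t d\mathsf W\,u^\top$ extend to real $t$. By Itô's formula,

$$dZ=\Xi^\top d\mathsf W\,u^\top+u\,d\mathsf W^\top\Xi.$$

We use the self-normalized bound of Abbasi-Yadkori et al. (2011) in continuous time. Let $\mathcal X$ be a continuous vector local martingale started at $0$, and fix $\alpha,z>0$. With probability at least $1-e^{-z}$, for all $t$,

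$$\|\mathcal X_t\|^2_{(\alpha I+\langle\mathcal X\rangle_t)^{-1}}\le\operatorname{tr}\langle\mathcal X\rangle_t/\alpha+2z. \tag{14}$$

To obtain it, average the supermartingale $\exp(v^\top\mathcal X_t-\frac12v^\top\langle\mathcal X\rangle_tv)$ over $v\sim\mathcal N(0,I/\alpha)$. Then apply Ville's inequality and $\log\det(I+X)\le\operatorname{tr}X$.

Fix $\zeta\ge1$.

**Step 1: a bound on $\Xi$.** Apply (14) to $\Xi^\top e$ with $\alpha=T$, for each $e$ in a $\frac12$-net of the unit sphere of $\mathbb R^n$. The net has at most $5^n$ points. With probability at least $1-e^{-\ell\zeta}$, for all $t$,

$$\Xi_t^\top\Xi_t\preceq4(m+2n\log5+2\ell\zeta)\bar V_t\preceq25n\zeta\,\bar V_t. \tag{15}$$

**Step 2: one direction.** Fix a unit vector $b$ and let $\mathcal X=Zb$. On the event (15),

$$\langle\mathcal X\rangle_t\preceq2\int_0^t\big[(u^\top b)^2\,\Xi^\top\Xi+\|\Xi b\|^2uu^\top\big]\preceq100n\zeta\,\|b\|_{\bar V_t}^2\bar V_t.$$

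The number $\|b\|^2_{\bar V_t}$ lies in $[T,(m+1)T]$. So it lies in $(\sigma/2,\sigma]$ for one of at most $m+1\le e^\ell$ values $\sigma=2^iT$. For each of these values, apply (14) with $\alpha=100n\zeta\sigma\mu$ and $z=8\ell\zeta$.

Call $b$ and its nonzero multiples *bad* if one of these applications fails. This has probability at most $e^{-7\ell\zeta}$. Note that $\mu\ge T$ and $\operatorname{tr}\bar V_t/\mu\le2q$. Hence, if (15) holds and $b$ is not bad, then for all $t$,

$$\|Z_tb\|^2_{(V_t+\mu I)^{-1}}\lesssim n\zeta^2(q+\ell)\,\|b\|^2_{\bar V_t}. \tag{16}$$

**Step 3: all directions.** By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\ell\zeta}$ the bad vectors fill at most a fraction $e^{-6\ell}$ of the unit ball of $\mathcal B$.

Fix any $t$, and let $\mathcal D=\{b\in\mathcal B:\|b\|^2_{\bar V_t}\le T\}$. This ellipsoid lies in that unit ball. By the trace bound on $V_t$ and the AM–GM inequality, $\frac12\mathcal D$ fills a fraction at least

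$$2^{-r}(1+m/r)^{-r/2}\ge e^{-2\ell}>2e^{-6\ell}.$$

So for each $b\in\frac12\mathcal D$ there is $b'\in\frac12\mathcal D$ such that neither $b+b'$ nor $b-b'$ is bad. Both lie in $\mathcal D$. The triangle inequality and homogeneity now extend (16) to all of $\mathcal B$.

Thus $Y_q^2\lesssim n\zeta^2(q+\ell)$ with probability at least $1-2e^{-\zeta}$. Integrating this tail proves the lemma. ∎

The next lemma is an integration by parts of the kind behind the van Trees inequality (Gill and Levit, 1995), applied twice.

**Lemma B.2.** Let $\tau\le T$ be a stopping time of the learner, and evaluate $V,\bar V,Z$ at $\tau$. Let $h\in\mathbb R^m$ be bounded and known to the learner at time $\tau$. Let $\varphi:\mathbb R^r\to\mathbb R^r$ be Lipschitz, let $\lambda>0$, and put $\Lambda=\lambda I+B\bar VB^\top$. With $\varphi$ and its Jacobian $\nabla\varphi$ evaluated at $Bh$,

$$\Big|m\,\mathbb E[\varphi^\top\Lambda^{-1}Bh]-\mathbb E\big[\|h\|^2\operatorname{tr}(\Lambda^{-1}\nabla\varphi)\big]\Big|\le\mathbb E\Big[\|\varphi\|_{\Lambda^{-1}}\Big(\frac{2r}\lambda\|h\|_{\bar V}+\frac1n\|BZh\|_{\Lambda^{-1}}\Big)\Big].$$

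Moreover, with $\mu=mT/q$,

$$\|\Lambda^{-1/2}B\bar V^{1/2}\|\le1,\qquad\|\Lambda^{-1/2}BZ(V+\mu I)^{-1/2}\|\le Y_q. \tag{17}$$

*Proof.* The bounds (17) follow from $B\bar VB^\top\preceq\Lambda$ and the definition of $Y_q$.

Given the learner's information at time $\tau$, the pair $(B,C)$ has density

$$\pi\propto\exp\Big(-\frac m2\|B\|_F^2-\frac n2\|C\|_F^2-\frac12\sum_{t<\tau}\|y_{t+1}-CBu_t\|^2\Big).$$

As a function of $(B,C)$, we have $\Xi=\sum_{t<\tau}y_{t+1}u_t^\top-CBV$. Also

$$\nabla_B\log\pi=-mB+C^\top\Xi,\qquad\nabla_C\log\pi=-nC+\Xi B^\top.$$

Put $f=\Lambda^{-1}\varphi(Bh)$, which does not depend on $C$. The fields below grow polynomially and $\pi$ has Gaussian tails, so there are no boundary terms. Integration by parts in $B$ with the field $fh^\top$ gives

$$m\,\mathbb E[f^\top Bh]=\mathbb E\operatorname{div}_B(fh^\top)+\mathbb E[f^\top C^\top\Xi h].$$

The field $\Xi hf^\top$ has divergence $-nf^\top BVh$ in $C$. Integration by parts in $C$ therefore gives

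$$n\,\mathbb E[f^\top C^\top\Xi h]=\mathbb E[f^\top B\Xi^\top\Xi h]-n\,\mathbb E[f^\top BVh]=\mathbb E[f^\top BZh].$$

With $g=B\bar Vh$, direct differentiation yields

$$\operatorname{div}_B(fh^\top)=\|h\|^2\operatorname{tr}(\Lambda^{-1}\nabla\varphi)-\operatorname{tr}(\Lambda^{-1})\,g^\top f-g^\top\Lambda^{-1}f.$$

By (17), $\|g\|_{\Lambda^{-1}}\le\|h\|_{\bar V}$. So the last two terms have total size at most $\frac{r+1}\lambda\|h\|_{\bar V}\|\varphi\|_{\Lambda^{-1}}$. Combine the three displays and apply the Cauchy–Schwarz inequality to $f^\top BZh$. ∎

### B.2. Proof of Proposition 4.2

Put

$$\Lambda_k=TI+B\bar V_{t_k}B^\top,\qquad a_k=\operatorname{tr}\big(\Lambda_{k-1}^{-1}(\Lambda_k-\Lambda_{k-1})\big)=\sum_{t_{k-1}\le t<t_k}\|Bu_t\|^2_{\Lambda_{k-1}^{-1}}.$$

The first batch is independent of $B$, so $\mathbb Ea_1\le r$.

**Step 1: one input.** Fix $t$, and let $\tau$ be the start of the batch that contains $t$. This is a stopping time, and $u=u_t$ is known at $\tau$. Use the notation of Lemma B.2 with $\lambda=T$. Take $r\le q\le m$ and $\mu=mT/q$, and put

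$$h=\mu(V+\mu I)^{-1}u.$$

The remainder $u-h$ lies mostly in directions that have already received much energy. By (17),

$$\|B(u-h)\|^2_{\Lambda^{-1}}\le\|u-h\|^2_{\bar V^{-1}}\le\|u\|^2/\mu.$$

For $h$ we have $\|h\|\le\|u\|$ and $\|h\|^2_{\bar V}\le\|h\|^2_{V+\mu I}\le\mu\|u\|^2$. Lemma B.2, with $\varphi$ the identity, gives

$$m\,\mathbb E\|Bh\|^2_{\Lambda^{-1}}\le\frac rT\mathbb E\|u\|^2+\mathbb E\Big[\|Bh\|_{\Lambda^{-1}}\sqrt\mu\,\|u\|\Big(\frac{2r}T+\frac{Y_q}n\Big)\Big].$$

Apply $xy\le\frac m2x^2+\frac1{2m}y^2$ to the last term and rearrange:

$$\mathbb E\|Bh\|^2_{\Lambda^{-1}}\le\mathbb E\Big[\frac{\|u\|^2}m\Big(\frac{2r}T+\frac Tq\Big(\frac{2r}T+\frac{Y_q}n\Big)^2\Big)\Big].$$

**Step 2: summation.** The variable $Y_q$ does not depend on $t$. Summing over $t$, and using the energy budget and Lemma B.1, we get

$$\mathbb E\sum_ka_k\lesssim q+\frac{T^2}n\Big(1+\frac\ell q\Big).$$

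Let $q$ be the point of $[r,\ell]$ closest to $T\sqrt{\ell/n}$. Then

$$\mathbb E\sum_ka_k\lesssim r+T\sqrt{\ell/n}+T^2/n=r\big(1+\theta\sqrt L+\theta^2\big).$$

**Step 3: growth of volume.** Let $p=\lceil r/2\rceil$. Write $\Lambda_k=\Lambda_{k-1}^{1/2}(I+X)\Lambda_{k-1}^{1/2}$, where $X\succeq0$ and $\operatorname{tr}X=a_k$. The product of the top $p$ singular values is submultiplicative. Together with the AM–GM inequality, this gives

$$\prod_{i\le p}\lambda_i(\Lambda_k)\le(1+a_k/p)^p\prod_{i\le p}\lambda_i(\Lambda_{k-1}).$$

On $\mathcal G$ we have $\Lambda_0\preceq5TI$. Since $G\preceq\Lambda_K$,

$$\lambda_p(G)\le5T\prod_{k=1}^K\Big(1+\frac{2a_k}r\Big)\le5T\Big(1+\frac{2a_1}r\Big)\Big(1+\frac{2\sum_ka_k}{r(K-1)}\Big)^{K-1}.$$

By Markov's inequality, with probability at least $0.9$ the event $\mathcal G$ holds and both $a_1$ and $\sum_ka_k$ are at most $25$ times their means. ∎

**Corollary B.3.** Let $\iota\in\{1,2\}$, and let $X$ satisfy $L\le3\log X$. Suppose that $\lambda_{\lceil r/2\rceil}(G)\gtrsim TX/\theta^\iota$ with probability greater than $0.1$. If $X$ exceeds a sufficiently large constant, then

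$$\theta\gtrsim\min_{1\le j\le K}\sqrt j\,X^{1/(2j-2+\iota)}.$$

*Proof.* Proposition 4.2 gives

$$\theta^\iota\Big(1+\frac a{K-1}\Big)^{K-1}\gtrsim X. \tag{18}$$

The left side is at most $\theta^\iota e^a$. Taking logarithms gives $\log X\lesssim1+\theta\sqrt{\log X}+\theta^2$. Since $X$ is large, it follows that $\theta^2\gtrsim\log X$, and hence $a\lesssim\theta^2$.

If $K\ge\log X$, the choice $j=\lceil\log X\rceil$ proves the claim. Otherwise $\theta^2\gtrsim K$, and (18) gives $\theta^\iota(\kappa\theta^2/K)^{K-1}\gtrsim X$ for an absolute $\kappa$. Taking the root of order $2K-2+\iota$ proves the claim with $j=K$. ∎

### B.3. Proof of Theorem 4.1

We use a consequence of Anderson's inequality. A Gaussian vector of dimension $p\ge c_0/2$, with any mean and covariance $\succeq\sigma^2I$, has squared norm at least $\sigma^2p/2$ with probability at least $0.99$.

Let $\mathcal S$ be the event that $\mathcal G$ holds and the estimator succeeds. Then $\mathbb P(\mathcal S)\ge0.74$.

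**Step 1: learning $C$ needs excitation.** Given $B$ and the data, the rows of $C$ are independent Gaussians with covariance $(nI+G)^{-1}$. Let $v$ be a unit eigenvector for $\lambda_r(G)$. With probability at least $0.99$,

$$\|Cv-\hat C\hat BB^\dagger v\|^2\ge\frac n{2(n+\lambda_r(G))}.$$

On $\mathcal S$ the left side is at most $4\epsilon^2$. So, with probability at least $0.73$, $\mathcal G$ holds and

$$\lambda_r(G)\ge n/(16\epsilon^2).$$

On $\mathcal G$ we have $\operatorname{tr}G\le4mT$. This gives $T\gtrsim nr/(m\epsilon^2)$, the second term of (2).

**Step 2: excitation takes time.** Apply Corollary B.3 with $\iota=1$ and $X=\sqrt{n/r}/\epsilon^2$. Here $TX/\theta=n/\epsilon^2$. The number $X$ is large because $\epsilon\le\epsilon_0$, and $L\le3\log X$ because $m\le n$. This gives the third term of (2).

**Step 3: learning $B$.** Fewer than $m/4$ eigenvalues of $V_T$ exceed $4T$. The eigenvectors of the remaining eigenvalues span a space that meets $\ker\hat B$ in dimension at least $3m/4-r$. Choose, as a function of the data, a subspace of this intersection of dimension $\lceil m/2\rceil$. Let $\Pi$ project onto it.

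Given $C$ and the data, $\mathrm{vec}\,B$ is Gaussian with precision $mI+V_T\otimes C^\top C$. If $\|C\|\le2$, the first row of $B\Pi$ thus has conditional covariance $\succeq(m+16T)^{-1}\Pi$. Hence, on $\mathcal G$ and outside an event of probability $0.01$,

$$\|B\Pi\|^2\ge\frac m{4(m+16T)}.$$

On $\mathcal S$ we have $\|B\Pi\|\le2\|(CB-\hat C\hat B)\Pi\|\le2\epsilon$. Therefore $T\gtrsim m/\epsilon^2$, the first term of (2). ∎

## C. Bounds for Latent SYSID: Proof of Theorem 5.1

**Upper bound.** Assume (5) and (8)–(10). Let $\hat\Psi$ hold the top $r$ left singular vectors of $M^\top F_j$, and set $\hat R=\hat\Psi^\top$. By (F3), (11) and (12),

$$\|R(I-\hat\Psi\hat\Psi^\top)\|\lesssim N_0^{-1/2}+\|H_j\|/\gamma_j.$$

We have $N_j\asymp T/s$ and $\nu_j^2\asymp ns/T^2$. By (13) and Lemma A.2, the square of the right side is at most a constant times

$$\mathcal E_{\rm lat}^2=\frac mT+\frac{ns}{T^2}+\frac{nm}{T^2}\Big(\frac{\kappa_2nsj}{T^2}\Big)^{j-1}.$$

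If $\mathcal E_{\rm lat}$ is small, then $S=R\hat\Psi$ has singular values $\asymp1$, and $\|\hat R-S^{-1}R\|\lesssim\mathcal E_{\rm lat}$. As in Appendix A.3, the errors of $\hat A$ and $\hat B$ are $\lesssim\mathcal E_{\rm lat}$.

Take $s=c_0r$, let $j_*$ attain the minimum in Theorem 5.1, and set $j=\min\{j_*,J\}$. Let $T$ be $\kappa$ times the claimed rate, with $\kappa$ large. The third term of $\mathcal E_{\rm lat}^2$ is at most $\epsilon^2/\kappa^2$ if $j=j_*$, and at most $ns/T^2$ if $j=J$. So $\mathcal E_{\rm lat}^2\lesssim\epsilon^2/\kappa$, as required.

**Lower bound.** Use the prior (6), and let $\mathcal S$ now refer to the latent goal. Choose $\Pi$ as in Appendix B.3. On $\mathcal S$ we have $\|B\Pi\|\le\epsilon$, so Step 3 there gives $T\gtrsim m/\epsilon^2$.

Put $\lambda=c\,mn/(T\epsilon^2)$, with $c$ a small absolute constant. If $\lambda<T$, then $T\gtrsim\sqrt{mn}/\epsilon$, which dominates the two remaining terms. Assume therefore that $\lambda\ge T$.

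Let $h_1,\dots,h_{\lceil m/2\rceil}$ be an orthonormal basis of the range of $\Pi$. Let $\varphi$ be the projection onto the centered ball of radius $\varrho=3\epsilon\sqrt{r/m}$. Its Jacobian is positive semidefinite and equals $I$ inside the ball. On $\mathcal S$ we have $\sum_i\|Bh_i\|^2\le r\epsilon^2$, so at least $m/4$ of the vectors $Bh_i$ lie inside the ball.

Apply Lemma B.2 at $\tau=T$ to each $h_i$, and sum over $i$. Since $\|h_i\|^2_{\bar V}\le5T$,

$$\frac m4\,\mathbb E[\mathbf 1_{\mathcal S}\operatorname{tr}\Lambda^{-1}]\le\frac{m\varrho}\lambda\,\mathbb E\sum_i\|Bh_i\|+\frac\varrho{\sqrt\lambda}\Big(\frac{2rm\sqrt{5T}}\lambda+\frac1n\,\mathbb E\sum_i\|BZh_i\|_{\Lambda^{-1}}\Big).$$

The first sum has mean at most $\sqrt m\,\mathbb E\|B\|_F\le\sqrt{mr}$. By (17) with $q=m$, the second sum is at most

$$\sqrt m\,\|\Lambda^{-1/2}BZ\Pi\|_F\le\sqrt{5mrT}\,Y_m.$$

Lemma B.1 gives $\mathbb EY_m\lesssim\sqrt{nm}$. Substituting these bounds and using $\lambda\ge T$, we obtain

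$$\mathbb E[\mathbf 1_{\mathcal S}\,\lambda\operatorname{tr}\Lambda^{-1}]\lesssim(\epsilon+\sqrt c)\,r.$$

Suppose that $\mathcal G$ holds and $\lambda_{\lceil r/2\rceil}(G)\le\lambda$. Then at least $r/2$ eigenvalues of $\Lambda=\lambda I+G+TBB^\top$ are at most $6\lambda$, so $\lambda\operatorname{tr}\Lambda^{-1}\ge r/12$. For small $c$ and $\epsilon_0$, it follows that

$$\mathbb P\big(\mathcal G\text{ and }\lambda_{\lceil r/2\rceil}(G)>\lambda\big)\ge0.6.$$

On this event $r\lambda/2\le\operatorname{tr}G\le4mT$, which gives $T\gtrsim\sqrt{nr}/\epsilon$. Finally, $\lambda=cTX/\theta^2$ with $X=m/(r\epsilon^2)$. Corollary B.3 with $\iota=2$ gives the last term of the theorem. ∎
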